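# Global Convergence of the Alternating Direction Method of Multipliers with the Unmodified BFGS and Limited Memory BFGS Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) for regularized least squares solves a linear system at each iteration. Gu and Yamashita replaced this solve by one BFGS or limited memory BFGS (L-BFGS) step. They proved convergence under a condition on the resulting proximal matrices, which they enforced by stopping or damping the update. We remove this condition. The method with the unmodified BFGS update converges from every positive definite initial matrix. Its trajectory has finite length, the KKT residual of its last iterate is $o(1/k)$, and it converges linearly on the Lasso. The method with the unmodified L-BFGS update converges once the memory exceeds a threshold that is independent of the regularizer and the starting point. A threshold is necessary: for every memory size we construct a strongly convex problem in five variables on which this method fails.

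## 1 Introduction

This paper concerns the problem
$$\text{minimize}\quad F(x):=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\qquad x\in\mathbb R^n,\tag{1.1}$$
with $g$ closed, proper and convex. The Lasso is the case $g=\tau\|\cdot\|_1$. We split the problem as
$$\text{minimize}\quad f(x)+g(y)\quad\text{subject to}\quad x-y=0,\tag{1.2}$$
and for $\beta>0$ we put
$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,x-y\rangle+\tfrac\beta2\|x-y\|^2 .$$

The classical ADMM [8, 10] minimizes $\mathcal L_\beta$ exactly in $x$, which requires solving a system with the matrix $M=A^\top A+\beta I$. To avoid this, Gu and Yamashita [13] proposed the scheme
$$x^{k+1}=x^k-H_k\nabla_x\mathcal L_\beta(x^k,y^k,\lambda^k),\tag{1.3a}$$
$$y^{k+1}=\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k)+\tfrac12\|y-y^k\|_S^2,\tag{1.3b}$$
$$\lambda^{k+1}=\lambda^k-\beta(x^{k+1}-y^{k+1}).\tag{1.3c}$$
Here $S\succeq0$, and $H_k$ is a BFGS or L-BFGS approximation of $M^{-1}$. This is the semi-proximal ADMM [7] with the variable proximal matrix $T_k=H_k^{-1}-M$. Their main result [13, Theorem 2.5] gives convergence to a KKT point provided that
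$$0\preceq T_{k+1}\preceq(1+\gamma_k)T_k,\qquad\gamma_k\ge0,\qquad\sum_k\gamma_k<\infty .\tag{1.4}$$
They left the unmodified updates open, and suggested either stopping the update or damping it by summable weights. Later they extended the construction to the Broyden family and more general problems [14], and to indefinite $T_k$, again with a damped update [15].

Conditions like (1.4) are standard for variable metric ADMM [17, 11]. Under such a condition, Gonçalves et al. [11] obtained an $O(1/\sqrt k)$ pointwise rate and an $O(1/k)$ ergodic rate. The recent variable metric theorems of Li, Rockafellar and Sun [18] and of Suzuki and Ono [22] also impose summability on the changes of the metric. This approach does not suit the unmodified updates. For them, (1.4) forces all but $n$ iterations to be exact ADMM iterations (Remark 2.4).

We instead regard (1.3a) as an inexact solve, and show that the update itself controls the relative error. Our contributions are the following.

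1. With the unmodified BFGS update, or any update in the convex Broyden class, (1.3) converges for every $H_0\succ0$, $\beta>0$ and $S\succeq0$. Neither (1.4) nor $T_k\succeq0$ is needed. The last-iterate KKT residual is $o(1/k)$, and convergence is linear under an error bound (Theorem 2.5). Convergence extends to constraints $Kx=y$ (Theorem 2.7).
2. With the unmodified L-BFGS update, (1.3) converges whenever the memory exceeds an explicit threshold independent of $g$, $b$ and the starting point (Theorem 2.5). The threshold is very large in general. It is polynomial when $A$ has full column rank and $S=0$ (Theorem 2.6).
3. No memory size works for all problems. Already for $n=5$, any such threshold must grow at least linearly in $\|A\|^2/\beta$ (Theorem 3.1).

Section 2 gives the error estimate and the convergence theorems. Section 3 constructs the nonconvergent example, and Section 4 concludes. The convergence proofs are in Appendix A.

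**Notations.** We write $\|v\|_G^2=v^\top Gv$, $Q=A^\top A$, $\kappa=1+\|A\|^2/\beta$ and $w=(x,y,\lambda)$. The Frobenius norm is $\|\cdot\|_F$. The KKT residual of (1.2) is
$$r(w)=\|\nabla f(x)-\lambda\|+\operatorname{dist}(-\lambda,\partial g(y))+\|x-y\| .$$
As in [13], the set $\Omega^*=\{w:r(w)=0\}$ is assumed nonempty.

## 2 ADMM with unmodified updates and its convergence analysis

### 2.1 Construction of the matrices $H_k$

Let $s_k=x^{k+1}-x^k$. For $H=B^{-1}\succ0$, $s\ne0$ and $l=Ms$, the BFGS and DFP updates are
$$H_+^{\rm BFGS}=\Big(I-\frac{sl^\top}{s^\top l}\Big)H\Big(I-\frac{ls^\top}{s^\top l}\Big)+\frac{ss^\top}{s^\top l},\qquad
B_+^{\rm DFP}=\Big(I-\frac{ls^\top}{s^\top l}\Big)B\Big(I-\frac{sl^\top}{s^\top l}\Big)+\frac{ll^\top}{s^\top l}.$$
The convex Broyden class consists of the convex combinations $B_+$ of $(H_+^{\rm BFGS})^{-1}$ and $B_+^{\rm DFP}$. Zero steps are skipped. We study two rules.

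- **Full memory** ($h=\infty$). The matrix $H_{k+1}$ is obtained from $H_k$ and $s_k$ by any update in the convex Broyden class, for example BFGS.
- **L-BFGS with memory** $1\le h<\infty$ [20]. The matrix $H_k$ is obtained from a seed $H_k^0$ by BFGS updates with the $h$ most recent nonzero steps, oldest first. If there are fewer than $h$ such steps, all are used.

Fix $0<\omega_1\le1\le\omega_2$ such that $H_0$ and all seeds lie between $\omega_1M^{-1}$ and $\omega_2M^{-1}$, and put $\chi=\omega_2/\omega_1$. Such numbers exist for any fixed seed $H_0\succ0$. They also exist for the usual scaling $H_k^0=(s^\top l/l^\top l)I$, for which one can take $\omega_1=1/\kappa$ and $\omega_2=\kappa$.

### 2.2 Property of the matrices $H_k$

Let $\hat x^{k+1}$ be the exact minimizer of $\mathcal L_\beta(\cdot,y^k,\lambda^k)$. Define the exact step, the error and the relative error by
$$d_k=\hat x^{k+1}-x^k,\qquad e_k=\hat x^{k+1}-x^{k+1},\qquad\epsilon_k=\|e_k\|_M/\|d_k\|_M .$$
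Then $s_k=H_kMd_k$ and $e_k=d_k-s_k$. If $d_k=0$, then $e_k=0$ and we put $\epsilon_k=0$.

Write $\tilde H=M^{1/2}HM^{1/2}$ and $\tilde B=\tilde H^{-1}$. The following estimates are classical in quasi-Newton theory [3, 12], and we include a short proof.

**Lemma 2.1.** *Let $s\neq0$, $v=M^{1/2}s/\|s\|_M$ and $\Pi=I-vv^\top$. Suppose that $\omega_1I\preceq\tilde H\preceq\omega_2I$.*

(i) *The BFGS update satisfies $I-\tilde H_+=\Pi(I-\tilde H)\Pi$.*

(ii) *Every update in the convex Broyden class satisfies $\omega_1I\preceq\tilde H_+\preceq\omega_2I$ and*
$$\|\tilde B_+-I\|_F^2\le\|\tilde B-I\|_F^2-\chi^{-1}\|(\tilde B-I)v\|^2 .$$

*Proof.* The two updates read $\tilde H_+=\Pi\tilde H\Pi+vv^\top$ and $\tilde B_+=\Pi\tilde B\Pi+vv^\top$. This gives (i), and shows that both keep the spectrum of $\tilde B$ in $[\omega_2^{-1},\omega_1^{-1}]$. Since $\|\Pi X\Pi\|_F^2\le\|X\|_F^2-\|Xv\|^2$ for every $X$, the inequality holds for DFP.

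For BFGS, put $v'=\tilde B^{1/2}v/\|\tilde B^{1/2}v\|$ and $\Pi'=I-v'v'^\top$. Then $\tilde B_+=\tilde B^{1/2}\Pi'\tilde B^{1/2}+vv^\top$. The matrices $\tilde B^{1/2}\Pi'\tilde B^{1/2}$ and $\Pi'\tilde B\Pi'$ have the same eigenvalues, and their kernels are spanned by $v$ and $v'$. Hence $\tilde B_+-I$ has the same eigenvalues as $\Pi'(\tilde B-I)\Pi'$. The inequality now follows from $\|(\tilde B-I)v'\|^2\ge\chi^{-1}\|(\tilde B-I)v\|^2$.

Both claims in (ii) are preserved by convex combinations of the matrices $\tilde B_+$. ∎

The next theorem is the only property of the updates that the convergence proofs use.

**Theorem 2.2.** *Let $\Gamma=n\chi^2(\chi-1)^2$. Under either rule of Subsection 2.1,*
$$\sum_{i\le k<i+h}\epsilon_k^2\le\Gamma\qquad\text{for all }i\ge0.\tag{2.1}$$

*Proof.* Define $v_k$ and $\Pi_k$ from $s_k$ as in Lemma 2.1, with $v_k=0$ if $s_k=0$. We have $M^{1/2}e_k=(\tilde B_k-I)M^{1/2}s_k$ and $\|s_k\|_M\le\omega_2\|d_k\|_M$. Therefore
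$$\epsilon_k\le\omega_2\|(\tilde B_k-I)v_k\|\le\chi\|(I-\tilde H_k)v_k\|.\tag{2.2}$$
For full memory, summing Lemma 2.1(ii) gives
$$\sum_k\epsilon_k^2\le\omega_2^2\chi\|\tilde B_0-I\|_F^2\le n\chi(\chi-1)^2\le\Gamma .$$

For L-BFGS, fix $i$ and put $W_i=I$ and $W_{k+1}=\Pi_kW_k$. If $i\le k<i+h$, every nonzero step among $s_i,\dots,s_{k-1}$ is used in $H_k$. By Lemma 2.1(i),
$$I-\tilde H_k=W_kC_kW_k^\top,\qquad\|C_k\|\le\omega_2-\omega_1\le\chi-1,$$
where $C_k$ accounts for the seed and the older stored steps. Thus (2.2) gives $\epsilon_k\le\chi(\chi-1)\|W_k^\top v_k\|$. Finally,
$$\|W_k^\top v_k\|^2=\|W_k\|_F^2-\|W_{k+1}\|_F^2,$$
and these terms sum to at most $n$. ∎

### 2.3 Global convergence

We first state a result for (1.3) with arbitrary matrices $H_k$. Put
$$c_n=4\,(16(n+1))^{(n+1)/2},\qquad N=\lceil16\kappa^2\rceil,\qquad\Lambda=c_n+2N .$$

**Condition 2.1.** There exist $\Gamma\ge0$ and $h\in\{1,2,\dots,\infty\}$ such that

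(i) inequality (2.1) holds;

(ii) $h\ge\bar h:=20(\Lambda+1)^2\,\Gamma\exp(10\Gamma)$.

**Theorem 2.3.** *Let $\{w^k\}$ be generated by (1.3) and satisfy Condition 2.1. Put $D=\operatorname{dist}(w^0,\Omega^*)$. There is a constant $C$, depending only on $n,\|A\|,\beta,\|S\|$ and $\Gamma$, such that the following hold.*

(a) *The sequence converges to some $w^\infty\in\Omega^*$, and $\sum_{k\ge0}\|w^{k+1}-w^k\|\le CD$.*

(b) *We have $\sum_{k\ge1}r(w^k)\le CD$, so $\min_{1\le j\le k}r(w^j)=o(1/k)$. If $h=\infty$, then $r(w^k)\le CD/k$ and $r(w^k)=o(1/k)$.*

(c) *Suppose that, for some $c>0$, $\operatorname{dist}(w,\Omega^*)\le c\,r(w)$ whenever $\|w-w^\infty\|+r(w)$ is small enough. Then the convergence is R-linear.*

*Proof.* The proof is given in Appendix A.3. ∎

**Remark 2.4.** Suppose that an unmodified update, with any memory, satisfies (1.4). Then $\ker T_k\subseteq\ker T_{k+1}$. The secant equation gives $T_{k+1}s_k=0$, while $T_ks_k=Me_k$. So the kernel grows whenever $e_k\ne0$, which can happen at most $n$ times. For unmodified updates, (1.4) is therefore a very special case of Condition 2.1 with $h=\infty$.

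Our main result makes no assumption on the generated matrices.

**Theorem 2.5.** *Let $\beta>0$, $S\succeq0$, $H_0\succ0$ and $w^0$ be arbitrary, and put $\Gamma=n\chi^2(\chi-1)^2$. Let $H_k$ be generated either with full memory or by L-BFGS with $h\ge\bar h$. Then all conclusions of Theorem 2.3 hold. In particular:*

- *$\{w^k\}$ has finite length and converges to a KKT point;*
- *with full memory, $r(w^k)=o(1/k)$;*
- *if $g$ is piecewise linear-quadratic, as in the Lasso, the convergence is R-linear.*

*Proof.* Condition 2.1 holds by Theorem 2.2. If $g$ is piecewise linear-quadratic, the graph of the KKT mapping is a finite union of polyhedra. By Robinson's theorem [21], its inverse is then locally upper Lipschitz at $0$. That is, $\operatorname{dist}(w,\Omega^*)\le c\,r(w)$ whenever $r(w)$ is small, so Theorem 2.3(c) applies. ∎

The threshold $\bar h$ is far beyond practical memory sizes. Under strong convexity a polynomial threshold suffices.

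**Theorem 2.6.** *Suppose that $S=0$ and $Q\succ0$. Put*
$$\hat\kappa=1+\max\{\lambda_{\max}(Q)/\beta,\ \beta/\lambda_{\min}(Q)\},\qquad\Gamma=n\chi^2(\chi-1)^2 .$$
*Under either rule of Subsection 2.1 with $4\Gamma\hat\kappa^2<h\le\infty$, the iterates converge to the KKT point $w^*$, and*
$$\limsup_{k\to\infty}\|w^k-w^*\|^{1/k}\le1-\frac1{\hat\kappa}+2\sqrt{\Gamma/h}<1 .$$

For $h=\infty$ this is the factor $1-1/\hat\kappa$ that Giselsson and Boyd [9] obtained for the exact ADMM.

For the last result of this section, replace $x-y$ by $Kx-y$ in (1.2), $\mathcal L_\beta$, (1.3c) and $r$, where $K$ is any matrix with $n$ columns. Also replace $\nabla f(x)-\lambda$ by $\nabla f(x)-K^\top\lambda$ in $r$, and put $M=Q+\beta K^\top K$.

**Theorem 2.7.** *In this setting, suppose that $M\succ0$ and $\Omega^*\neq\emptyset$. With full memory and any $H_0\succ0$, the iterates converge to a point of $\Omega^*$, and $r(w^k)=o(1/\sqrt k)$.*

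Theorems 2.6 and 2.7 are proved in Appendix A.4.

## 3 A nonconvergent example for every memory size

We now show that a lower bound on the memory cannot be omitted from Theorem 2.5.

**Theorem 3.1.** *Let $h\ge1$ be an integer, $L\ge51h$ and $\xi\ge4$. Take $n=5$, $b=0$, $\beta=1$ and $S=0$. There exist an invertible $A$ with $\|A\|^2=L$, a Lipschitz convex function $g$ and a point $w^0$ with the following property. Scheme (1.3) with L-BFGS, memory $h$ and seed $\xi^{-1}I$, started with no stored steps, generates a bounded nonconvergent sequence with no cluster point in $\Omega^*$.*

The theorem covers the choice $\xi=1.01\lambda_{\max}(M)$ used in the experiments of [13]. For that choice every $T_k$ is positive semidefinite, by Lemma 2.1.

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, with the inner product $\operatorname{Re}(u^*v)$. We first build a rotating trajectory there. A fifth coordinate will then handle the first $h$ iterations.

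*Step 1: parameters.* Put $\nu=1/(16h)$, $q=1/(16h-1)$ and $\alpha=1+q$, so that $q/\alpha=\nu$. For $\delta\in[0,\nu/2]$ define $t=t(\delta)>0$ by
$$\frac t{1+t}=\Big(1-\frac\alpha\xi\Big)(1-\delta)^{2h-2}.\tag{3.1}$$
We choose $\delta$ so that
$$2\delta\,[\,t(1-2\delta)-1\,]=\nu.\tag{3.2}$$
The left side of (3.2) vanishes at $\delta=0$. At $\delta=\nu/2$, the right side of (3.1) is at least $\frac{11}{15}\cdot\frac{15}{16}$. Hence $t\ge11/5$ and $t(1-\nu)>2$, so the left side of (3.2) exceeds $\nu$. A solution $\delta\in(0,\nu/2)$ therefore exists. It satisfies
$$2\delta\le\tfrac1{16},\qquad2\delta t=\frac{\nu+2\delta}{1-2\delta}\le\tfrac2{15}.\tag{3.3}$$

Let $\theta=\arccos(1-\delta)$ and $\mu=\exp(\mathrm i\theta)$. Then $\sin^2\theta\le|\mu-1|^2=2\delta$. Define
$$\zeta=1+\mathrm it\bar\mu\sin\theta,\qquad\eta=\mathrm i\mu^{-h}(1+t)\sin\theta\cos^{h-1}\theta,$$
$$p_1=(\mu-1)\alpha\zeta+q,\qquad\psi=1+(\mu-1)(\zeta-\eta),\qquad Z=\frac{2-\mu}{\mu-1}\,p_1 .$$
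Since $\frac{2-\mu}{\mu-1}=-\frac32-\frac{\mathrm i\sin\theta}{2\delta}$, expansion gives
$$Z=\alpha(1+\delta+2t\sin^2\theta)-\tfrac32q+\mathrm i\sin\theta\Big[\alpha\big(t(1-2\delta)-1\big)-\frac q{2\delta}\Big].$$
By (3.2), $Z$ is real. By (3.3),
$$0<Z<\tfrac75,\qquad|p_1|\le Z/4,\qquad|\psi-\mu|\le2\delta(2t+1)<\tfrac13 .$$
We may therefore define $c>0$ by $c^2=(Z-|p_1|^2)/|\psi|^2$, and $c^2<63/20$. The vector $p=(p_1,c\psi)$ then satisfies $\|p\|^2=Z$.

Let $Q=\begin{pmatrix}q&c\\c&q'\end{pmatrix}$ act on $\mathbb C^2$. For $q'=c^2/q$ its eigenvalues are $0$ and $q+c^2/q<51h$. Increase $q'$ until $\lambda_{\max}(Q)=L$. Then $Q\succ0$. Put $M=Q+I$.

*Step 2: the L-BFGS matrices.* Put $\mathbf e=(1,0)$ and $x^k=\mu^k\mathbf e$ for $k\ge0$. Let $H_k$ be the L-BFGS matrices determined by this sequence. We claim that
$$p^k:=H_k^{-1}s_k+Qx^k=\mu^kp\qquad(k\ge h).\tag{3.4}$$
Let $P_j$ be the $M$-orthogonal projection onto the $M$-orthogonal complement of $s_j$ in $\mathbb R^4$. By Lemma 2.1(i),
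$$I-H_kM=P_{k-1}\cdots P_{k-h}(I-M/\xi)P_{k-h}\cdots P_{k-1}.$$
Multiplication by a nonzero complex number is a similarity that commutes with $M$. To compute $H_k^{-1}s_k$ we may thus normalize the steps to $s_j=\mu^{j-k}\mathbf e$.

Put $\mathbf f=\alpha M^{-1}\mathbf e-\mathbf e$. Then $M\mathbf f=(0,-c)$, so every $P_j$ fixes $\mathbb C\mathbf f$ pointwise. On $\mathbb C\mathbf e$, the map $P_j$ is the Euclidean projection onto $\mathbb R\,\mathrm i\mu^{j-k}\mathbf e$. Consecutive lines of this form meet at the angle $\theta$.

Let $d=\zeta\mathbf e+\eta\mathbf f$. Since $\operatorname{Im}(\mu\zeta)=(1+t)\sin\theta$,
$$P_{k-h}\cdots P_{k-1}d=\eta(\mathbf e+\mathbf f).$$
The matrix $I-M/\xi$ maps this vector to $(1-\alpha/\xi)\eta\mathbf e+\eta\mathbf f$. Applying the remaining projections and using (3.1), we get
$$(I-H_kM)d=\mathrm it\bar\mu\sin\theta\,\mathbf e+\eta\mathbf f=d-\mathbf e .$$
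Thus $H_k^{-1}\mathbf e=Md=(\alpha\zeta,\,c(\zeta-\eta))$. Multiplying by $(\mu-1)\mu^k$ and adding $Qx^k=\mu^k(q,c)$ proves (3.4).

*Step 3: the other variables.* Define
$$\lambda^k=\frac{\mu^kp}{2-\bar\mu}\quad(k\ge h-1),\qquad\lambda^{k-1}=2\lambda^k-p^k\quad(k=h-1,\dots,0),$$
and $y^k=x^k+\lambda^k-\lambda^{k-1}$ for $k\ge0$. Then (1.3c) holds. Moreover $2\lambda^k-\lambda^{k-1}=p^k$ for all $k\ge0$. This says that $H_k^{-1}s_k=\lambda^k+y^k-Mx^k$, which is (1.3a).

For $k\ge h$ we have $y^k=\mu^k\mathbf y$ with $\mathbf y=\mathbf e+\frac{1-\bar\mu}{2-\bar\mu}p$, and
$$\mathbf y^*p=\frac{\mu-1}{2-\mu}\,(Z-\|p\|^2)=0 .$$
Hence
$$\langle\lambda^k,y^j\rangle=0\qquad(j,k\ge h).\tag{3.5}$$

*Step 4: the function $g$.* Let $A=\operatorname{diag}(Q,1)^{1/2}$ on $\mathbb R^5$, and let $\tau_k=2^{-k}V$ with $V>0$. Extend the iterates to
$$(x^k,0),\qquad(y^k,\tau_k),\qquad(\lambda^k,-\tau_k).$$
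The L-BFGS matrices become $\operatorname{diag}(H_k,\xi^{-1})$, and (1.3a) and (1.3c) still hold. Define
$$g(y,\tau)=\sup_{k\ge0}\big\{\tau_k\tau-\tfrac12\tau_k^2-\langle\lambda^k,y-y^k\rangle\big\}.$$
All coefficients are bounded, so $g$ is finite, convex and Lipschitz. At the point $(y^j,\tau_j)$, the $j$th affine function exceeds the $k$th by
$$\tfrac12(\tau_j-\tau_k)^2+\langle\lambda^k,y^j-y^k\rangle .$$
For $j,k\ge h$ this is nonnegative by (3.5). For all other pairs $j\ne k$ we have $|\tau_j-\tau_k|\ge2^{-h}V$, while the inner products are uniformly bounded. So for large $V$ the expression is nonnegative for all pairs.

It follows that $(-\lambda^j,\tau_j)\in\partial g(y^j,\tau_j)$ for all $j$. Given (1.3c), this is the optimality condition of (1.3b). The extended sequence is therefore the one generated by (1.3).

Finally, $\|x^{k+1}-x^k\|=|\mu-1|>0$, and $\|x^k-y^k\|$ is a positive constant for $k\ge h$. The sequence does not converge, and none of its cluster points is feasible. ∎

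## 4 Conclusions

We have shown that the BFGS update in the ADMM of Gu and Yamashita needs no stopping, damping or semidefiniteness safeguard. The same is true of L-BFGS when the memory is large enough, whereas every fixed memory fails on some problem.

Two questions remain. The lower bound on the memory in Theorem 3.1 is far from the upper bounds in Theorems 2.5 and 2.6, and we do not know the right order. Also, the regularizer in Theorem 3.1 is specially constructed, so the theorem does not decide which memory sizes suffice for the Lasso.

## Appendix A. Proofs of the convergence theorems

### A.1 The scheme as a perturbed fixed point iteration

In this subsection we allow the general constraint $Kx=y$ of Theorem 2.7. We assume only that $\epsilon_k^2\le\Gamma$ for all $k$. The symbol $\lesssim$ hides constants depending only on $n,\|A\|,\beta,\|S\|$ and $\Gamma$, and also on $\|K\|$ and $\|M^{-1}\|$ if $K\ne I$.

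We use the Douglas–Rachford form of ADMM [6], in a possibly degenerate metric as in [2]. Let $P=S+\beta I$ and $G=\operatorname{diag}(\beta I,S)$. For $u=(z,y)$, define $y^+=Y(u)$, $x^+=X(u)$ and $z^+$ by
$$\beta(z-y^+)+S(y-y^+)\in\partial g(y^+),\qquad Mx^+=A^\top b+\beta K^\top(2y^+-z),\qquad z^+=z+Kx^+-y^+ .\tag{A.1}$$
These are uniquely determined because $P,M\succ0$. They satisfy
$$\nabla f(x^+)=\beta K^\top(y^+-z^+).\tag{A.2}$$
Put $\mathcal Du=u^+=(z^+,y^+)$ and $\rho(u)=\|u-\mathcal Du\|_G$. For $w^*\in\Omega^*$, the point $u^*=(y^*-\lambda^*/\beta,\,y^*)$ is fixed by $\mathcal D$, with $Y(u^*)=y^*$ and $X(u^*)=x^*$.

**Lemma A.1.** *Let $\Delta$ denote the difference of a quantity at two points $u,u'$. Then*

(i) $\langle\Delta u-\Delta u^+,\Delta u^+\rangle_G\ge\|\Delta x^+\|_Q^2$;

(ii) $\|\Delta y^+\|_P\le\|\Delta u\|_G$ *and* $\|\Delta x^+\|_M\le\sqrt\beta\,\|2\Delta y^+-\Delta z\|\le\|\Delta u\|_G$.

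*In particular, $\mathcal D$ and $I-\mathcal D$ are firmly nonexpansive, and $\rho$ is $1$-Lipschitz, for $\|\cdot\|_G$.*

*Proof.* We omit $\Delta$. Monotonicity of $\partial g$ and (A.2) give
$$\beta\langle z-y^+,y^+\rangle+\langle S(y-y^+),y^+\rangle\ge0,\qquad\beta\langle y^+-z^+,\,y^++z^+-z\rangle=\|x^+\|_Q^2 .$$
Their sum is (i). With $\bar y=(y^+,y^+)$, the first relation reads $\langle u-\bar y,\bar y\rangle_G\ge0$. Thus $\|\bar y\|_G\le\|u\|_G$ and $\|2\bar y-u\|_G\le\|u\|_G$. Together with
$$\|x^+\|_M^2=\beta\langle2y^+-z,Kx^+\rangle\le\sqrt\beta\,\|2y^+-z\|\,\|x^+\|_M,$$
this proves (ii). ∎

For $k\ge1$ put $z^k=y^k-\lambda^k/\beta=Kx^k-\lambda^{k-1}/\beta$ and $u^k=(z^k,y^{k-1})$. The scheme gives, for $k\geq0$,
$$\begin{aligned}
&\nabla f(x^{k+1})-K^\top\lambda^{k+1}=-\beta K^\top(y^{k+1}-y^k)-Me_k,\\
&-\lambda^{k+1}-S(y^{k+1}-y^k)\in\partial g(y^{k+1}),\\
&\beta(Kx^{k+1}-y^{k+1})=\lambda^k-\lambda^{k+1}.
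\end{aligned}\tag{A.3}$$
Comparing with (A.1), we obtain for $k\ge1$
$$Y(u^k)=y^k,\qquad X(u^k)=\hat x^{k+1},\qquad u^{k+1}=\mathcal Du^k-\bar e_k,\tag{A.4}$$
where $\bar e_k=(Ke_k,0)$ and $\|\bar e_k\|_G\le\|e_k\|_M$. Define
$$R_k=\big(\rho(u^k)^2+\|e_k\|_M^2\big)^{1/2}.$$
The first estimate of the next lemma is known from the analysis of inexact averaged iterations [5].

**Lemma A.2.** *For $k\ge1$,*

(i) $\rho(u^{k+1})\le R_k$ *and* $\|d_{k+1}\|_M\le\rho(u^k)+2\|e_k\|_M\le\sqrt5R_k$;

(ii) $\|e_{k+1}\|_M\le\sqrt5\,\epsilon_{k+1}R_k$ *and* $R_{k+1}^2\le(1+5\epsilon_{k+1}^2)R_k^2$;

(iii) $\|x^{k+2}-x^{k+1}\|+\|y^{k+1}-y^k\|+\|\lambda^{k+1}-\lambda^k\|+r(w^{k+1})\lesssim R_k$.

*Proof.* Let $p=u^k-\mathcal Du^k$ and $p'=u^{k+1}-\mathcal Du^{k+1}$. Since $u^{k+1}-u^k=-p-\bar e_k$, firm nonexpansiveness gives $\|p'-p\|_G^2\le-\langle p'-p,p+\bar e_k\rangle_G$. Hence
$$\|p'\|_G^2-\|p\|_G^2\le-\|p'-p\|_G^2-2\langle p'-p,\bar e_k\rangle_G\le\|\bar e_k\|_G^2 .$$
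Next, $d_{k+1}=X(u^{k+1})-X(u^k)+e_k$ and $\|u^{k+1}-u^k\|_G\le\rho(u^k)+\|e_k\|_M$. Lemma A.1(ii) now completes (i), and (ii) follows from (i).

For (iii), note that $\|s_{k+1}\|_M\le(1+\sqrt\Gamma)\|d_{k+1}\|_M$. Also, $y^k=Y(u^k)$ and $\lambda^k=\beta(y^k-z^k)$ are Lipschitz functions of $u^k$ for $\|\cdot\|_G$. The bound on $r$ then follows from (A.3). ∎

### A.2 A Lipschitz potential

For finite $h$, (2.1) bounds the relative errors only on average. To absorb them, we construct a Lipschitz function that decreases by $\rho(u)$ under an exact step. The construction adapts the mean width argument of Manselli and Pucci [19] and Daniilidis et al. [4]. See [1] for its application to other algorithms.

**Lemma A.3.** *Let $K=I$. There is a function $\Psi\ge0$, $\Lambda$-Lipschitz for $\|\cdot\|_G$, such that $\Psi(u^*)=0$ for every $w^*\in\Omega^*$ and*
$$\Psi(\mathcal Du)\le\Psi(u)-\rho(u)\qquad\text{for all }u.$$

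*Proof.* Fix $u$. Write $u_j=\mathcal D^ju=(z_j,y_j)$, $x_{j+1}=X(u_j)$ and $\rho_j=\rho(u_j)$. The sequence $\{\rho_j\}$ is nonincreasing.

*Step 1: comparison of the steps.* Put $p_j=z_{j+1}-z_j=x_{j+1}-y_{j+1}$. For $j\ge1$ put
$$a_j=y_{j+1}-y_j,\qquad t_j=x_{j+1}-x_j,\qquad v_j=y_{j+1}-x_j,\qquad\tau_j=\|a_j\|_P^2-\|v_j\|_Q^2 .$$
By (A.2), $Qt_j=\beta(a_j-p_j)$. Hence $v_j=a_j-p_{j-1}=Qt_j/\beta+p_j-p_{j-1}$. Lemma A.1(i), applied to $u_j$ and $u_{j-1}$, gives
$$\rho_{j-1}^2-\rho_j^2\ge\beta\|p_j-p_{j-1}\|^2+\|t_j\|_Q^2 .$$
Since $\|Qt_j\|^2\le\beta(\kappa-1)\|t_j\|_Q^2$, the Cauchy–Schwarz inequality yields
$$\|v_j\|_M^2\le\kappa\beta\|v_j\|^2\le\kappa^2(\rho_{j-1}^2-\rho_j^2).$$
Moreover $t_j=p_j+v_j$, so
$$\|a_j\|^2+\|v_j\|^2-\|p_j\|^2=\|a_j-t_j\|^2+2\langle a_j-p_j,t_j\rangle\ge0 .$$
Thus $\rho_j^2=\beta\|p_j\|^2+\|a_j\|_S^2\le\|a_j\|_P^2+\beta\|v_j\|^2$. Combining the last estimates,
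$$\tau_j\ge\rho_j^2-\kappa^2(\rho_{j-1}^2-\rho_j^2).\tag{A.5}$$

*Step 2: distances to later points.* By (A.1) and (A.2), $-\nabla f(x_j)-Pa_j\in\partial g(y_{j+1})$ for $j\ge1$. So for every $y$,
$$\begin{aligned}F(y)&\ge F(y_{j+1})+\langle Qv_j-Pa_j,\,y-y_{j+1}\rangle+\tfrac12\|y-y_{j+1}\|_Q^2\\&\ge F(y_{j+1})-\langle Pa_j,\,y-y_{j+1}\rangle-\tfrac12\|v_j\|_Q^2 .\end{aligned}$$
Equivalently,
$$\|y-y_j\|_P^2-\|y-y_{j+1}\|_P^2\ge\tau_j+2\big(F(y_{j+1})-F(y)\big).$$
The choice $y=y_j$ shows that $2(F(y_j)-F(y_{j+1}))\ge\tau_j$. The choice $y=y_m$ with $m>j$, together with (A.5), then gives
$$\|y_m-y_j\|_P^2-\|y_m-y_{j+1}\|_P^2\ge\sum_{l=j}^{m-1}\tau_l\ge\sum_{l=j}^{m-1}\rho_l^2-\kappa^2\rho_{j-1}^2 .$$
Put $q_i=P^{1/2}(y_i-y_1)$. Summing over $1\le j<i$, where $2\le i\le m$, we get
$$\|q_m\|^2-\|q_m-q_i\|^2\ge\sum_{l=0}^{i-1}(l-\kappa^2)\rho_l^2.\tag{A.6}$$

*Step 3: mean width.* Let $\theta$ be uniformly distributed in the unit ball of $\mathbb R^n$, and put
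$$\mathcal W(u)=\mathbb E\,\sup_{i\ge1}\langle\theta,P^{1/2}y_i\rangle .$$
By Lemma A.1, each $P^{1/2}y_i$ is a $1$-Lipschitz function of $u$. Hence $\mathcal W$ is finite (compare with $u^*$) and $1$-Lipschitz. Also $\mathcal W\ge0$, $\mathcal W(u^*)=0$ and $\mathcal W(\mathcal Du)\le\mathcal W(u)$. We claim that
$$\frac{c_n}N\big(\mathcal W(u)-\mathcal W(u_N)\big)+2(\rho_0-\rho_N)\ge\rho_0.\tag{A.7}$$

This is clear if $\rho_N\le\rho_0/2$, so assume $\rho_N>\rho_0/2$. Since $N\ge16\kappa^2$, for $i>N$ the right side of (A.6) is at least
$$\Big(\frac{N(N+1)}8-(N+1)\kappa^2\Big)\rho_0^2\ge\frac{N^2\rho_0^2}{16}.$$
Consequently $\|q_i\|\ge N\rho_0/4>0$ and $\langle q_i,q_m\rangle\ge0$ for all $i,m>N$.

By Carathéodory's theorem, every convex combination of the unit vectors $q_i/\|q_i\|$, $i>N$, can be written with at most $n+1$ of them. Its norm is therefore at least $\gamma=(n+1)^{-1/2}$. Normalizing the least-norm point of their closed convex hull gives a unit vector $\mathbf n$ with $\langle\mathbf n,q_i\rangle\ge\gamma\|q_i\|$ for all $i>N$.

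The event $\|\theta+\mathbf n/2\|\le\gamma/4$ has probability $(\gamma/4)^n$. On this event $\langle\theta,q_i\rangle\le-\gamma\|q_i\|/4$ for all $i>N$, and so
$$\sup_{i>N}\langle\theta,P^{1/2}y_i\rangle\le\langle\theta,P^{1/2}y_1\rangle-\gamma N\rho_0/16 .$$
Hence $\mathcal W(u)-\mathcal W(u_N)\ge(\gamma/4)^{n+1}N\rho_0/4=N\rho_0/c_n$, which proves (A.7).

Finally define
$$\Psi(u)=\sum_{j=0}^{N-1}\Big(\frac{c_n}N\mathcal W(\mathcal D^ju)+2\rho(\mathcal D^ju)\Big).$$
This function is nonnegative, vanishes at each $u^*$, and is $(c_n+2N)$-Lipschitz. The difference $\Psi(u)-\Psi(\mathcal Du)$ is the left side of (A.7). ∎

### A.3 Proof of Theorem 2.3

Let $\ell=\max\{1,\lceil\bar h\rceil\}\le h$. Inequality (2.1) also holds with $\ell$ in place of $h$. For $j\ge0$ put
$$I_j=\{j\ell+1,\dots,(j+1)\ell\},\qquad\Sigma_j=\sum_{k\in I_j}R_k .$$

We first bound the errors in one block by the residuals in the preceding block. Let $j\ge1$, $k\in I_j$ and $i\in I_{j-1}$. By Lemma A.2(ii) and (2.1), $R_{k-1}\le\exp(5\Gamma)R_i$. Averaging over $i$ gives $R_{k-1}\le\exp(5\Gamma)\Sigma_{j-1}/\ell$. Also $\sum_{k\in I_j}\epsilon_k\le\sqrt{\ell\Gamma}$. Therefore
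$$\sum_{k\in I_j}\|e_k\|_M\le\sqrt{5\Gamma/\ell}\,\exp(5\Gamma)\,\Sigma_{j-1}\le\frac{\Sigma_{j-1}}{2(\Lambda+1)}.\tag{A.8}$$

Lemma A.3, (A.4) and $R_k\le\rho(u^k)+\|e_k\|_M$ give
$$\Psi(u^{k+1})\le\Psi(u^k)-R_k+(\Lambda+1)\|e_k\|_M .$$
Sum this over $I_j$ and use (A.8). With $\Phi_j=\Psi(u^{j\ell+1})+\frac34\Sigma_{j-1}\ge0$, the result is
$$\Phi_{j+1}\le\Phi_j-\tfrac14(\Sigma_{j-1}+\Sigma_j)\qquad(j\ge1).\tag{A.9}$$
In particular, $\sum_{k\ge1}R_k\le4\Phi_1$.

Next we estimate the initial quantities. Choose $w^*\in\Omega^*$ with $\|w^0-w^*\|=D$. We have
$$d_0=M^{-1}\big(\lambda^0-\lambda^*+\beta(y^0-y^*)\big)+x^*-x^0 .$$
So $d_0$, $e_0$, $x^1-x^*$ and $u^1-u^*$ have norms $\lesssim D$. By Lemma A.1, (A.3) and (A.4), the same bound holds for $w^1-w^*$, $r(w^1)$, $d_1$, $s_1$ and $R_1$. Then
$$\Sigma_0\le\ell\exp(5\Gamma/2)R_1\lesssim D,\qquad\Psi(u^{\ell+1})\le\Lambda\big(\|u^1-u^*\|_G+\sqrt2\,\Sigma_0\big)\lesssim D .$$
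Thus $\sum_kR_k\lesssim D$.

Lemma A.2(iii) now gives the bounds on both sums in (a) and (b). Hence $\{w^k\}$ converges and $r(w^k)\to0$. The limit lies in $\Omega^*$ because $\partial g$ has a closed graph.

If $h=\infty$, Lemma A.2(ii) gives $R_k\le\exp(5\Gamma/2)R_i$ for all $1\le i\le k$. So
$$kR_k\le2\exp(5\Gamma/2)\sum_{i\ge k/2}R_i .$$
The right side is $\lesssim D$ and tends to zero. With Lemma A.2(iii), this completes (b).

For (c), let $k=j\ell+1$ with $j$ large, and let $\bar w\in\Omega^*$ be nearest to $w^k$. Denote the associated fixed point by $\bar u$. The error bound and Lemma A.2(iii) give
$$\Psi(u^k)\le\Lambda\|u^k-\bar u\|_G\lesssim\|w^k-\bar w\|+\|y^k-y^{k-1}\|=O(R_{k-1}).$$
Since $k-1\in I_{j-1}$, there is $c'\ge1$ with $\Phi_j\le c'\Sigma_{j-1}$ for all large $j$. By (A.9), $\Phi_{j+1}\le(1-1/(4c'))\Phi_j$. Hence $\Sigma_j$, $R_k$ and $\|w^{k+1}-w^k\|$ decay geometrically, which proves (c). ∎

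### A.4 Proofs of Theorems 2.6 and 2.7

*Proof of Theorem 2.6.* For $K=I$, (A.1) gives
$$\Delta z^+=\tfrac12\Delta z+\tfrac12(2\beta M^{-1}-I)(2\Delta y^+-\Delta z).$$
We have $\|2\beta M^{-1}-I\|\le1-2/\hat\kappa$. Since $S=0$, Lemma A.1(ii) shows that $\mathcal D$ is $(1-1/\hat\kappa)$-Lipschitz. Hence
$$\rho(u^{k+1})\le(1-1/\hat\kappa)\rho(u^k)+\|e_k\|_M .$$
Put $V_k=\rho(u^k)+2\|e_k\|_M\ge R_k$. Lemma A.2(i) and $\hat\kappa\ge2$ yield
$$V_{k+1}\le(1-1/\hat\kappa+2\epsilon_{k+1})V_k .$$
For every finite $\ell\le h$, the arithmetic–geometric mean inequality and (2.1) give
$$V_{k+\ell}\le\big(1-1/\hat\kappa+2\sqrt{\Gamma/\ell}\,\big)^\ell\,V_k .$$
Take $\ell=h$, or let $\ell\to\infty$ if $h=\infty$. By Lemma A.2(iii), $\|w^{k+1}-w^k\|$ and $r(w^k)$ decay at the stated rate. So $\{w^k\}$ converges at that rate to a KKT point, which is unique because $Q\succ0$. ∎

*Proof of Theorem 2.7.* Theorem 2.2 uses only $M\succ0$, so $\sum_k\epsilon_k^2\le\Gamma$. We argue as for proximal point methods with square-summable relative errors [16].

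Fix $w^*\in\Omega^*$ and let $U_k=\|u^k-u^*\|_G$. By Lemma A.1, $\|\mathcal Du^k-u^*\|_G^2\le U_k^2-\rho(u^k)^2$. Thus
$$U_{k+1}^2\le U_k^2-R_k^2+2U_k\|e_k\|_M+2\|e_k\|_M^2 .$$
For $k\ge2$, Lemma A.2(ii) gives
$$2U_k\|e_k\|_M\le20\epsilon_k^2U_k^2+\tfrac14R_{k-1}^2,\qquad2\|e_k\|_M^2\le10\epsilon_k^2R_{k-1}^2 .$$
Therefore
$$U_{k+1}^2+\tfrac12R_k^2\le(1+20\epsilon_k^2)\big(U_k^2+\tfrac12R_{k-1}^2\big)-\tfrac12R_k^2 .$$
Since $\prod_k(1+20\epsilon_k^2)<\infty$, it follows that $\sum_kR_k^2<\infty$ and that $\{U_k\}$ converges. This holds for every $w^*\in\Omega^*$.

By Lemma A.1(ii) and (A.4),
$$\|w^{k+1}-w^*\|\lesssim U_k+U_{k+1}+R_k.\tag{A.10}$$
So $\{w^k\}$ has a cluster point $w^\infty$. By Lemma A.2(iii), $r(w^k)\to0$ and $y^k-y^{k-1}\to0$. Hence $w^\infty\in\Omega^*$, and for $w^*=w^\infty$ a subsequence of $\{U_k\}$ tends to zero. Then $U_k\to0$, and (A.10) gives $w^k\to w^\infty$.

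Finally, Lemma A.2(ii) gives $kR_k^2\le2\exp(5\Gamma)\sum_{i\ge k/2}R_i^2\to0$. By Lemma A.2(iii), $r(w^k)=o(1/\sqrt k)$. ∎
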